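# Global MAP Inference for Markov Random Fields with Unknown Topologies, via Clique Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum a Posteriori (MAP) inference for a Markov random field with an unknown graph is a nonconvex, possibly mixed-integer problem whose objective contains an intractable normalizer. The available guarantees concern only stationary points. We show that the problem can be solved globally when every pair of nodes is a candidate edge. For norm and quadratic potentials and arbitrary Lipschitz likelihoods, every optimal graph on sufficiently many nodes consists of boundedly many cliques, joined by edges of bounded total weight. For fixed model constants, the global optimum can therefore be approached within any prescribed additive error in time polynomial in the number of nodes. For scalar Gaussian data, binary edges and a total variation coupling above an explicit threshold of sharp order, we find an exact minimizer in quadratic time, without sampling. In contrast, if some edges are forbidden in advance, an error of one unit per node is already NP-hard to achieve.

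**Key words.** Bayesian hierarchical models, intractable normalizer, Markov random fields, global optimization.

## 1 Introduction

A *Bayesian Hierarchical Model* (BHM) lets the data determine quantities that a simpler model would fix beforehand. In a *Markov Random Field* (MRF), the chief such quantity is the graph. He, Liu and Pang [10] proposed estimating the edge weights $\gamma$ together with the features $\theta_1,\dots,\theta_M$ carried by the nodes. With negative log-likelihoods $g_i$ and a potential $h$, the resulting MAP problem is

$$\underset{\theta\in\Omega^M;\ \gamma_{ij}\in\Gamma}{\textbf{minimize}}\quad F(\theta,\gamma)\triangleq\sum_{i=1}^M g_i(\theta_i)+\sum_{i<j}\gamma_{ij}\,h(\theta_i-\theta_j)+\log Z(\gamma),\tag{1}$$

where

$$Z(\gamma)\triangleq\int_{\Omega^M}\exp\Big\{-\sum_{i<j}\gamma_{ij}\,h(z_i-z_j)\Big\}\,dz.$$

Here $\Gamma=\{0,1\}$ models unknown edges and $\Gamma=[0,1]$ models unknown weights. Two features appear to put a global solution out of reach.

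- **(Intractable Normalizer)** Each evaluation of the objective requires an integral whose dimension grows with $M$.
- **(Nonconvexity and Integrality)** Weights multiply functions of the features, the likelihoods may be nonconvex, and there are $2^{M(M-1)/2}$ graphs.

Problem (1) is the motivating application of the adaptive importance sampling method of [10], which converges subsequentially to a surrogation stationary point. Related Monte Carlo methods appear in [4, 16], and [9] surveys algorithms for intractable normalizers. To our knowledge, no polynomial-time global guarantee is available for (1). The distinction matters, because the formulation used in [10] has local minimizers that miss the optimal value by order $M\log M$ (Remark 8). Our contributions are as follows.

1. We determine the structure of all global minimizers for large $M$. The graph splits into boundedly many cliques of linear size, with bounded total weight between them. The features are constant, or nearly constant, on each clique.
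2. We derive a polynomial-time algorithm whose *total* objective error tends to zero as $M$ grows (Theorem 7). It covers binary and continuous weights, vector features and nonconvex likelihoods.
3. For scalar features and binary edges we give an explicit condition, independent of $M$, under which the decomposition is exact. With Gaussian data, (1) is then solved in $O(M^2)$ operations (Theorem 9). The parameters of the image recovery experiments in [10] satisfy this condition.
4. We show that forbidding edges makes the problem NP-hard to approximate (Theorem 11). Partial knowledge of the graph can thus make inference harder than no knowledge.

Several earlier works are related. When the graph is given and no normalizer is present, discontinuity-preserving energies are NP-hard to minimize [3]. Joint estimation of a signal and a graph is commonly treated by alternating minimization [7]. The closest global result that we know is [15], which identifies the one-sample maximum likelihood estimator over diagonally dominant Gaussian M-matrix models as a path. There the signal is observed exactly and the weights are continuous and unbounded. Our reduced problem is a form of entropy-constrained quantization [5], and in one dimension we solve it by the classical dynamic program of [8]; see also [6]. The plan of proving approximate structure and then removing exceptional nodes is borrowed from the stability method of extremal graph theory [14].

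Section 2 states the assumptions and Section 3 discusses the edge prior. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 treats scalar features, and Section 7 proves the hardness result.

## 2 The MRF with Unknown Topology

We work under the following assumptions.

1. **(Sets)** $\Omega\subset\mathbb R^m$ is compact and convex with nonempty interior, and $\Gamma$ is $\{0,1\}$ or $[0,1]$.
2. **(Potential)** $h(x)=\|x\|^\nu$. Either $\nu=1$ and the norm is arbitrary, or $\nu=2$ and the norm comes from an inner product. The coupling strength is absorbed in the norm.
3. **(Likelihood)** Each $g_i$ is $L$-Lipschitz on $\Omega$, where $L\ge1$.

The triple $(\Omega,h,L)$ is fixed. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on it unless stated otherwise. Arithmetic operations, membership tests for $\Omega$, and evaluations of $g_i$, $h$, $\exp$ and $\log$ have unit cost. After a translation, $\Omega$ contains a ball $\{\|x\|\le2\varrho\}$. We write $\alpha\triangleq m/\nu$ and $h_{ij}\triangleq h(\theta_i-\theta_j)$. The probability law normalized by $Z(\gamma)$ is $\pi_\gamma$.

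### 2.1 Elementary inequalities

For points $z_1,\dots,z_n$ with mean $\bar z$, convexity gives

$$h(x+x')\le2h(x)+2h(x'),\qquad \sum_jh(x-z_j)\ge n\,h(x-\bar z),\qquad \sum_ih(z_i-\bar z)\le\frac2n\sum_{i<j}h(z_i-z_j).\tag{2}$$

The volume of $\{h\le r\}$ is proportional to $r^\alpha$, and convexity of $\Omega$ gives

$$\big|\{x'\in\Omega: h(x'-x)\le r\}\big|\ge c\,r^\alpha\qquad(x\in\Omega,\ 0<r\le1).\tag{3}$$

Finally, let $z$ be a random vector in $\Omega^M$ with differential entropy $\operatorname{Ent}(z)$. The Gibbs variational inequality yields

$$F(\theta,\gamma)\ \ge\ \sum_ig_i(\theta_i)+\operatorname{Ent}(z)+\sum_{i<j}\gamma_{ij}\big(h_{ij}-\mathbb E\,h(z_i-z_j)\big).\tag{4}$$

### 2.2 Clique solutions

A *clique* is a set of nodes in which every pair has weight one. In a *clique solution*, $\gamma$ is a disjoint union of cliques and $\theta$ is constant on each. Let $F^{\rm cl}$ be the least value of a clique solution, and let $F^*\le F^{\rm cl}$ be the optimal value of (1).

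Let $Z_n$ be the normalizer of one clique on $n$ nodes. To define its boundary-free version, write $z_i=U+\xi_i$ with $\sum_i\xi_i=0$, normalize $d\xi$ so that $dz=dU\,d\xi$, and put

$$\zeta_n\triangleq\int\exp\Big\{-\sum_{i<j}h(\xi_i-\xi_j)\Big\}\,d\xi.$$

We call the corresponding law of $\xi$ the *free law*. One obtains the same $\zeta_n$ by fixing $z_1=0$ and integrating the other coordinates over $\mathbb R^m$. Ordering the coordinates, respectively evaluating a Gaussian integral, gives

$$\zeta_n=\frac{n^2}{A^{n-1}\,n!}\quad\text{if }m=1,\ h=A|x|;\qquad\quad \zeta_n=\Big[\frac{(\pi/A)^{n-1}}{n^{n-2}}\Big]^{m/2}\quad\text{if }h=A\|x\|_2^2.\tag{5}$$

## 3 Discrete Priors

In [10], the Bernoulli edge variables are written as functions of uniform variables before the MAP problem is formed. The edge probabilities then drop out. If they all lie in $(0,1)$, the result is (1) with $\Gamma=\{0,1\}$. The piecewise affine approximation [10, (43)], with a common potential and small approximation parameters, is (1) with $\Gamma=[0,1]$. So is the unknown-weights problem [10, (42)] with common bounds $[0,\bar\gamma]$.

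Without this transformation, a Bernoulli$(p)$ prior adds $\lambda\sum_{i<j}\gamma_{ij}$ to (1), where $\lambda=\log\frac{1-p}{p}$. The next result explains our focus on $\lambda=0$: any other fixed value leads to either no denoising or complete collapse.

**Proposition 1.** Fix $\lambda\neq0$, and let $(\theta,\gamma)$ minimize $F+\lambda\sum\gamma_{ij}$ with $\Gamma=\{0,1\}$. With constants that may depend on $\lambda$:

(a) if $\lambda>0$, then $\sum_ig_i(\theta_i)\le\sum_i\min g_i+o(M)$;

(b) if $\lambda<0$, then $\sum_ih(\theta_i-\bar\theta)\le C$.

*Proof.* (a) Let $w_n$ be the minimum of $\log Z(\gamma)+\lambda\sum\gamma_{ij}$ over graphs on $n$ nodes. Disjoint unions show that $w_n$ is subadditive. For a graph of average degree $d$, restricting each $z_i$ to $\{h\le1/(1+d)\}$ gives $\log Z\ge-\alpha n\log(1+d)-Cn$. Hence $w\triangleq\inf_n w_n/n$ is finite, and the optimal value is at least $\sum g_i(\theta_i)+wM$.

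Given $\varepsilon>0$, choose $n$ with $w_n\le(w+\varepsilon)n$, and split $\Omega$ into finitely many cells of diameter at most $\varepsilon$. Form groups of $n$ nodes whose minimizers of $g_i$ share a cell. Give each group a common feature in that cell and a graph attaining $w_n$. Isolate the $O_\varepsilon(1)$ remaining nodes. This solution has value at most $\sum\min g_i+(w+\varepsilon+L\varepsilon)M+O_\varepsilon(1)$, which proves (a).

(b) The complete graph minimizes $Z$. Comparison with the complete graph and a constant signal gives $\sum_{i<j}[|\lambda|(1-\gamma_{ij})+\gamma_{ij}h_{ij}]\le CM$. Thus $\sum_{i<j}h_{ij}\le CM$, and (2) applies. □

## 4 The Reduced Problem

### 4.1 Collapsing the cliques

Suppose that the nodes are partitioned into cliques $V_1,\dots,V_J$ of sizes $n_1,\dots,n_J$. Let $\beta_{kl}$ be the total weight between $V_k$ and $V_l$. We write $Z(\beta)$ for the normalizer of the $J$-node MRF with these weights.

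**Lemma 2.** Fix $K$. If $n_k\ge M/K$ and $\beta_{kl}\le K$ for all $k,l$, then

$$\log Z(\gamma)=\sum_k\log\zeta_{n_k}+\log Z(\beta)+O_K(M^{-1/5}).$$

*Proof.* See Appendix A.3. □

This suggests the following objective, in which $\mu_k\in\Omega$ is a center for $V_k$:

$$\Phi\triangleq\sum_k\sum_{i\in V_k}\big[g_i(\theta_i)+n_kh(\theta_i-\mu_k)\big]+\sum_k\log\zeta_{n_k}+\sum_{k<l}\beta_{kl}\,h(\mu_k-\mu_l)+\log Z(\beta).\tag{6}$$

Once $(n,\mu,\beta)$ is fixed, the nodes interact only through the prescribed block sizes.

### 4.2 Clique decomposition method

Let $K$ be the constant of Proposition 6 below.

**Algorithm for (1): Clique Decomposition Method**

**Initialization.** Choose an $M^{-2}$-net $\mathcal N\subset\Omega$ with $O(M^{2m})$ points. Compute $\log\zeta_n$ within $1/M$ for all $n\le M$.

**General Step.** Enumerate all $J\le K$, sizes $n_k\ge M/K$ with sum $M$, centers $\mu_k\in\mathcal N$, and weights $\beta_{kl}\in[0,K]$. The weights are integers if $\Gamma=\{0,1\}$, and multiples of $1/M$ otherwise. For each choice, solve the transportation problem that sends $n_k$ nodes to block $k$, with costs

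$$\min_{\theta_i\in\mathcal N}\ \big[g_i(\theta_i)+n_kh(\theta_i-\mu_k)\big].$$

Then evaluate (6), computing $\log Z(\beta)$ within $1/M$ by quadrature.

**Output.** For the best choice, return $\theta$ and a feasible $\gamma$ that equals one inside blocks and has total $\beta_{kl}$ between blocks $k$ and $l$. □

## 5 Analysis of the Clique Decomposition Method

The main task is to show that global minimizers have the form that the algorithm enumerates. We first use (4) to prove this up to boundedly many exceptional nodes. We then remove the exceptions by one-node comparisons. Throughout, "large $M$" means $M\ge C$.

### 5.1 A digression: estimates for normalizers

**Lemma 3.**

(a) We have $Z_n\le|\Omega|\,\zeta_n$, $\ \zeta_{n+1}\le Cn^{-\alpha}\zeta_n$, and $|\log\zeta_n+\alpha n\log n|\le Cn$.

(b) Under the free law, $\mathbb P(\max_i\|\xi_i\|>t)\le C/(nt^4)$.

(c) For large $n$, condition the free law on $\max_i\|\xi_i\|\le\varrho$, and let $r_n\triangleq\mathbb E\,h(\xi_1-\xi_2)$ under this law. Then

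$$\frac\alpha n\le r_n\le\frac{4\alpha}n,\qquad \mathbb E\,h(\xi_i)\le r_n,\qquad \operatorname{Ent}(\xi)\ge\log\zeta_n-\log2+\binom n2r_n.$$

**Lemma 4.**

(a) For every $\gamma$, we have $\mathbb E_{\pi_\gamma}\sum_{i<j}\gamma_{ij}h(z_i-z_j)\le\alpha M$.

(b) There is $c_0\in(0,1]$ such that, at every global minimizer of (1), $h_{ij}<c_0/M$ implies $\gamma_{ij}=1$.

*Proofs.* See Appendices A.1 and A.2. □

### 5.2 Approximate decomposition

**Proposition 5.** There are constants $\delta,\eta_0>0$ with the following property. For large $M$ and every global minimizer $(\theta,\gamma)$, there are disjoint node sets $B_1,\dots,B_J$, $J\ge1$, and points $\mu_k\in\{\theta_i:i\in B_k\}$ such that $|B_k|\ge\delta M$, features in different sets are more than $3\eta_0$ apart, and

$$(F^{\rm cl}-F^*)+|S|+X+\sum_k\sum_{i\in B_k}\min\{M\,h(\theta_i-\mu_k),1\}\le C.\tag{7}$$

Here $S$ is the set of remaining nodes, and $X$ is the sum of $\gamma_{ij}h_{ij}$ over pairs not contained in a common $B_k$.

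*Proof.* The number $\delta\in(0,1)$ is fixed in Step 3. Until then, $C$ is independent of $\delta$, while $C_\delta$ and the lower bound on $M$ may depend on it. Put

$$r\triangleq\frac{4\alpha}{\delta M},\qquad \rho\triangleq(32r)^{1/\nu},\qquad \eta_1\triangleq\min\Big\{\frac12,\frac{\alpha}{8L}\Big\},\qquad \eta_0\triangleq6^{-1/\delta}\eta_1.$$

For large $M$ we have $2\rho\le\min\{\eta_0,\varrho\}$.

**Step 1 (separated groups).** Call node $i$ *heavy* if at least $\delta M$ nodes have features within $\rho$ of $\theta_i$. Choose a maximal family of features of heavy nodes that are pairwise more than $2\rho$ apart, and call its members centers. There are at most $1/\delta$ centers, and every heavy node has its feature within $\eta_0$ of one.

Start with $\eta=\eta_0$. While two centers are within $5\eta$ of each other, delete one and multiply $\eta$ by $6$. The process ends with $\eta\le\eta_1$ and with centers $x_1,\dots,x_J$ more than $5\eta$ apart. Every heavy node is still within $\eta$ of a center.

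Let $B_k\triangleq\{i:\|\theta_i-x_k\|\le\eta\}$ and $n_k\triangleq|B_k|$. Then $n_k\ge\delta M$, features in different groups are more than $3\eta$ apart, and no node of $S$ is heavy. For now $J=0$ is allowed.

**Step 2 (a trial distribution).** Take the following independent random variables:

- for each $k$, a vector $(\xi_i)_{i\in B_k}$ with the conditioned law of Lemma 3(c);
- for each $i\in S$, a vector $\xi_i$ uniform on $\{h\le r\}$;
- for each $k$, a vector $U_k$ uniform on the ball of radius $\min\{\varrho,\eta_0/8\}$ about the origin.

Define

$$\psi(x)\triangleq\sum_k\min\Big\{1,\Big(2-\frac{\|x-x_k\|}{\eta}\Big)_+\Big\}U_k,\qquad z_i\triangleq\psi(\theta_i)+\xi_i.$$

The summands of $\psi$ have disjoint supports. Hence $\|\psi\|\le\varrho$, the map $\psi$ is $\frac14$-Lipschitz, and $z\in\Omega^M$. On $B_k$ we have $z_i=U_k+\xi_i$, so these coordinates determine $U_k$. The coordinates in $S$ are the $\xi_i$ shifted by functions of the $U_k$. Therefore $\operatorname{Ent}(z)$ is the sum of the entropies of the listed variables, and

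$$\operatorname{Ent}(z)\ge\sum_k\Big[\log\zeta_{n_k}+\binom{n_k}2r_{n_k}\Big]-|S|\big(\alpha\log(\delta M)+C\big)-C_\delta.$$

Insert this in (4). A pair inside $B_k$, together with its share $r_{n_k}$ of the entropy, contributes

$$r_{n_k}+\gamma_{ij}(h_{ij}-r_{n_k})\ge\min\{h_{ij},\alpha/n_k\}.$$

By averaging over $j\in B_k$, we can choose $\mu_k=\theta_j$ so that these contributions sum to at least

$$\tfrac12\sum_{i\in B_k}\min\{n_kt_i^\nu,\alpha\},\qquad\text{where } t_i\triangleq\|\theta_i-\mu_k\|\le2\eta_1.$$

Every node satisfies $\mathbb E\,h(\xi_i)\le r$. For any other pair, (2) therefore gives $\mathbb E\,h(z_i-z_j)\le\frac12h_{ij}+8r$. Such a pair contributes at least

$$\tfrac14\gamma_{ij}h_{ij}-8r\,\mathbf 1\{h_{ij}\le32r\}.$$

The indicator can be nonzero only if the pair meets $S$. Since no node of $S$ is heavy, the subtracted terms total at most $8r\,\delta M|S|=32\alpha|S|$. We conclude that

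$$F^*\ge\sum_ig_i(\theta_i)+\sum_k\log\zeta_{n_k}-|S|\big(\alpha\log(\delta M)+C\big)+\frac12\sum_k\sum_{i\in B_k}\min\{n_kt_i^\nu,\alpha\}+\frac X4-C_\delta.\tag{8}$$

**Step 3 (comparison with clique solutions).** Let $\bar n\triangleq\max\{\delta M,n_1,\dots,n_J\}$. Apply Lemma 3(a) to (8), and also to the solution consisting of a single clique. This gives

$$-\alpha M\log\bar n-CM-C_\delta\ \le\ F^*-\sum_ig_i(\theta_i)\ \le\ -\alpha M\log M+CM.$$

Once $M\ge C_\delta$, it follows that $\bar n\ge\delta_0M$ for a constant $\delta_0>0$ *independent of* $\delta$. We take $\delta<\delta_0$. Then $J\ge1$, and after relabeling $n_1\ge\delta_0M$.

Now use the clique solution with blocks $B_1\cup S,B_2,\dots,B_J$ and features $\mu_1,\dots,\mu_J$. Adding the nodes of $S$ to $B_1$ one at a time, Lemma 3(a) gives

$$F^{\rm cl}\le\sum_ig_i(\theta_i)+L\sum_{i\notin S}t_i+\sum_k\log\zeta_{n_k}-|S|\big(\alpha\log(\delta_0M)-C\big)+C_\delta.\tag{9}$$

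For $0\le t\le2\eta_1$ we have both $Lt\le\alpha/4$ and $Lt\le nt^2/4+L^2/n\le nt^\nu/4+L^2/n$. Thus

$$Lt_i\le\tfrac14\min\{n_kt_i^\nu,\alpha\}+L^2/n_k\qquad(i\in B_k).$$

Subtracting (8) from (9) now yields

$$(F^{\rm cl}-F^*)+|S|\Big(\alpha\log\frac{\delta_0}\delta-C\Big)+\frac X4+\frac14\sum_k\sum_{i\in B_k}\min\{n_kt_i^\nu,\alpha\}\le C_\delta.$$

Fix $\delta$ so small that the coefficient of $|S|$ is at least one. All terms are then nonnegative, and $n_k\ge\delta M$ gives (7). □

### 5.3 Removal of exceptional nodes

**Proposition 6.** There is a constant $K$ such that, for large $M$, every global minimizer admits a partition of the nodes into cliques $V_1,\dots,V_J$ with the following properties:

- each $V_k$ has at least $M/K$ nodes;
- the total weight between different cliques is at most $K$;
- the features in each $V_k$ coincide if $\nu=1$, and lie within $K/M$ of each other if $\nu=2$.

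*Proof.* Start from Proposition 5 and define the *cores*

$$B_k^\circ\triangleq\{i\in B_k:\ h(\theta_i-\mu_k)<c_0/(4M)\}.$$

Each core is a clique, by (2) and Lemma 4(b). By (7), at most $C$ nodes lie outside the cores, and

$$\sum_{j\in B_k^\circ}h(\theta_j-\mu_k)\le C/M.\tag{10}$$

For any node $v$, at most one $B_k$ has a feature within $\eta_0$ of $\theta_v$. Let $k(v)$ be its index, or $1$ if there is none. Let $d_v$ be the total weight from $v$ to $B^\circ_{k(v)}$. The weight from $v$ to all other nodes is at most $C+X/\eta_0^\nu\le C$.

**Step 1 (linear degrees).** We claim that $d_v\ge cM$. This is clear for core nodes, so let $v$ lie outside the cores and write $k=k(v)$. Let $Z'$ and $\mathbb E'$ refer to the MRF with $v$ deleted. Then

$$\frac{Z(\gamma)}{Z'}=\mathbb E'\int_\Omega\exp\Big\{-\sum_j\gamma_{vj}h(x-z_j)\Big\}dx.$$

Let $\bar z\in\Omega$ be the mean of the $z_j$ over $B_k^\circ$. Restrict the integral to $h(x-\bar z)\le1/(1+d_v)$. On this set the sum in the exponent is at most $C+2\sum_{j\in B_k^\circ}h(z_j-\bar z)$. Its expectation is at most $C$, by (2) and Lemma 4(a), because $B_k^\circ$ is a clique of linear size. Jensen's inequality and (3) give

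$$Z(\gamma)/Z'\ge c\,(1+d_v)^{-\alpha}.$$

Now move $\theta_v$ to $\mu_k$, join $v$ with weight one to $B_k^\circ$, and delete its other edges. By (2), the new ratio of normalizers is at most $CM^{-\alpha}$. By (10), the other terms of $F$ increase by at most $C$. Optimality forces $1+d_v\ge cM$, which proves the claim.

**Step 2 (collapse).** For any node $v$, keep $\gamma$ and move $\theta_v$ to $\mu_k$, where $k=k(v)$. Put $t=\|\theta_v-\mu_k\|$. Since $h_{vj}\ge t^\nu/2-h(\theta_j-\mu_k)$, the energy between $v$ and the core decreases by at least $cMt^\nu-C/M$. The remaining terms increase by at most $Ct$. Hence

$$cMt^\nu\le Ct+C/M.$$

For large $M$ and either value of $\nu$, this implies $t^\nu\le C/M^2$.

By Lemma 4(b), the sets $V_k\triangleq\{v:k(v)=k\}\supseteq B_k$ are therefore cliques. Features in different $V_k$ are more than $\eta_0$ apart, so the total weight between the cliques is at most $X/\eta_0^\nu\le C$.

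Finally let $\nu=1$, and replace the features in $V_k$ by their mean $\bar\theta$. Put $D=\sum_{i\in V_k}\|\theta_i-\bar\theta\|$. By (2), the internal energy decreases by at least $|V_k|D/2$, while the other terms increase by at most $CD$. Thus $D=0$ for large $M$. □

### 5.4 The main theorem with discussion

**Theorem 7.** Under the assumptions of Section 2, the following hold for both choices of $\Gamma$, uniformly over the likelihoods.

(a) For every $M$, we have $F^{\rm cl}\le F^*+C$.

(b) For large $M$, the clique decomposition method runs in time $O(M^C)$ and returns a feasible point with

$$F(\theta,\gamma)\le F^*+CM^{-1/5}.$$

(c) For every $\varepsilon>0$ and every $M$, a feasible point with $F\le F^*+\varepsilon$ can be found in time $O(M^C)+C_\varepsilon$. The exponent does not depend on $\varepsilon$.

The algorithms are deterministic if $\nu=2$ or $m=1$. Otherwise they succeed with probability at least $1-1/M$.

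*Proof.* Part (a) follows from (7) for large $M$. For bounded $M$, the oscillation of $F$ over the feasible set is bounded.

For (b), take a global minimizer with its partition from Proposition 6, and let $\mu_k$ be the mean feature in $V_k$. Then

$$\sum_{i<j\text{ in }V_k}h_{ij}=n_k\sum_{i\in V_k}h(\theta_i-\mu_k).\tag{11}$$

For $\nu=2$ this is the variance identity, and for $\nu=1$ both sides vanish. The energy between cliques differs from $\sum\beta_{kl}h(\mu_k-\mu_l)$ by $O(1/M)$. Lemma 2 thus gives $\Phi\le F^*+CM^{-1/5}$. Round $\theta,\mu,\beta$ to the grids of the algorithm, sending equal points to equal points. Since $\|\theta_i-\mu_k\|\le K/M$, this changes $\Phi$ by $O(1/M)$.

Conversely, the output satisfies $n_kh(\theta_i-\mu_k)\le L\|\theta_i-\mu_k\|$, because $\mu_k\in\mathcal N$ is a candidate for $\theta_i$. So $\theta_i=\mu_k$ if $\nu=1$, and $\|\theta_i-\mu_k\|\le C/M$ if $\nu=2$. In both cases (11) holds with "$\le$". Lemma 2 gives $F\le\Phi+CM^{-1/5}$ at the output. The numerical errors in $\Phi$ total $O(1/M)$, so the error bound follows.

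There are $O(M^C)$ choices to enumerate. Each needs one transportation problem and one quadrature of a Lipschitz function in dimension at most $Km$. If $\nu=2$ or $m=1$, the numbers $\zeta_n$ are given by (5), after a linear change of variables. Otherwise $\zeta_n$ is the integral of a log-concave function. The algorithm of [11] approximates it in time polynomial in the dimension, the inverse relative error, and the logarithm of the inverse failure probability.

For (c), use (b) when it applies and $CM^{-1/5}\le\varepsilon$. In the remaining cases $M$ is bounded in terms of $\varepsilon$, and grid search with quadrature suffices. □

**Remark 8.**

1. The error in (b) is not divided by $M$. The posterior density at the output is a fraction $1-O(M^{-1/5})$ of the maximal posterior density.
2. In the cases (5), $\sum_k\log\zeta_{n_k}$ equals $\alpha M$ times the entropy of the proportions $n_k/M$, up to a function of $M$ and an error $O(\log M)$. The normalizer thus acts as an entropy penalty on a clustering of the observations.
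3. In the piecewise affine formulation of [10], place every uniform variable inside the region where its edge weight is zero, and let each $\theta_i$ minimize $g_i$. This is a local minimizer, hence a surrogation stationary point. By Lemma 3(a), its value exceeds $F^*$ by at least $\alpha M\log M-CM$.
4. Our constants, including the exponent in (b), grow very rapidly with $L\operatorname{diam}\Omega$. Theorem 7 establishes polynomial solvability but is not a practical recipe. The next section gives one for scalar features. □

## 6 Exact Inference for Scalar Features

Let $m=1$, $\Omega=[0,W]$, $h(x)=A|x|$ and $\Gamma=\{0,1\}$. Assume that each $g_i$ has a $\sigma^{-2}$-Lipschitz derivative, with $g_i'(0)\le0\le g_i'(W)$. An example is the Gaussian likelihood $g_i(x)=(x-y_i)^2/(2\sigma^2)$ with $y_i\in[0,W]$.

### 6.1 Exact decomposition and dynamic programming

**Theorem 9.** Put $\Lambda\triangleq\log(1+AW)$, and suppose that

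$$AW\ge1\qquad\text{and}\qquad A^2\sigma^2>2\Lambda(1+\Lambda).\tag{12}$$

Then, for every $M$, every global minimizer of (1) satisfies

$$\gamma_{ij}=1\iff\theta_i=\theta_j.\tag{13}$$

For the Gaussian likelih, a global minimizer can be computed in $O(M^2)$ operations, with an absolute implied constant.

*Proof.* Rescale so that $A=1$. This replaces $(W,\sigma)$ by $(AW,A\sigma)$ and shifts $F$ by a constant.

**Step 1 (adding and deleting edges).** Under any $\pi_\gamma$, the difference $z_i-z_j$ has a density on $[-W,W]$. It is even, by the symmetry $z\mapsto W\mathbf 1-z$, and log-concave, because marginals of log-concave densities are log-concave [12]. Hence it is nonincreasing on $[0,W]$, and

$$\mathbb E\,e^{-|z_i-z_j|}\ge\frac{1-e^{-W}}W\ge\frac1{1+W}.$$

So deleting one edge from any graph raises $\log Z$ by at most $\Lambda$.

Next let $v$ have degree $n-1$. Given the other coordinates, the logarithm of the density of $z_v$ is $(n-1)$-Lipschitz on $[0,W]$. That density is therefore at most $n-1+1/W\le n$. Join $v$ to $n'$ new neighbors, whose coordinates have mean $\bar z$. This multiplies $Z$ by at most

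$$\mathbb E\,e^{-n'|z_v-\bar z|}\le2n\int_0^{1/(2n)}e^{-n't}\,dt\le\Big(1+\frac{n'}{4n}\Big)^{-1},$$

where we used $(1-e^{-s})/s\le(1+s/2)^{-1}$. Thus $\log Z$ decreases by at least

$$\log\Big(1+\frac{n'}{4n}\Big)\ge\frac{n'}{4(n+n')}.\tag{14}$$

**Step 2 (the lowest connected level).** Take a global minimizer. A *level* is a maximal set of nodes with equal features. Every level is a clique, since an edge inside it costs nothing and strictly lowers $Z$. By Step 1, every edge joins features at distance at most $\Lambda$.

Suppose that some edge joins different levels. Let $S$ be the lowest level meeting such an edge. Denote its size by $n$, its feature by $\mu$, and its number of outgoing edges by $b\ge1$. All these edges lead upward. Let $T$ be the next level, with size $n'$ and feature $\mu'$. Then $\mu'-\mu\le\Lambda$.

Put $G=\sum_{i\in S}g_i$. The derivative of $F$ with respect to $\mu$ is $G'(\mu)-b$. Since $G'(0)\le0$, optimality gives $\mu>0$ and $G'(\mu)=b$. Likewise $\mu'<W$: otherwise all $b$ edges would end in $T$, and the derivative with respect to $\mu'$ would be positive. So that derivative vanishes too.

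As $G'$ is $(n/\sigma^2)$-Lipschitz, we have $\mu\ge b\sigma^2/n$. Delete the $b$ edges and lower $\mu$ by $b\sigma^2/n$. The data term decreases by at least $b^2\sigma^2/(2n)$, the edge energy does not increase, and $\log Z$ increases by at most $b\Lambda$. Optimality gives

$$b\le2\Lambda n/\sigma^2.\tag{15}$$

**Step 3 (merging two levels).** Return to the minimizer, and move $S$ and $T$ to their size-weighted mean. The edge energy is affine along this move, and the first-order change of $F$ is zero. So $F$ increases by at most

$$\frac{nn'}{n+n'}\cdot\frac{\Lambda^2}{2\sigma^2}.$$

At least $n-b$ nodes of $S$ have no outgoing edge. Join them to all of $T$, one node after another. The new edges have zero energy, and each node still has degree $n-1$ when its turn comes. By (14) and (15), $\log Z$ decreases by at least

$$\frac{nn'}{n+n'}\cdot\frac14\Big(1-\frac{2\Lambda}{\sigma^2}\Big).$$

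By (12), the decrease exceeds the increase. This contradiction proves (13).

**Step 4 (computation).** It remains to compute $F^{\rm cl}$. Sort the Gaussian data so that $y_1\le\dots\le y_M$. For fixed block sizes and features, the rearrangement inequality shows that consecutive blocks are optimal. Hence $F^{\rm cl}=D_M$, where $D_0=0$ and

$$D_j=\min_{0\le i<j}\Big\{D_i+\frac1{2\sigma^2}\sum_{l=i+1}^j(y_l-\bar y_{i+1:j})^2+\log Z_{j-i}\Big\}.\tag{16}$$

Here $\bar y_{i+1:j}$ is the block mean, and each sum of squares is obtained in constant time from prefix sums. With harmonic numbers $H_k$, $H_0=0$, Appendix B shows that

$$Z_n=\frac1{n!}\sum_{k=0}^n\binom nk^2e^{-Wk(n-k)}\Big[\frac{(n-2k)^2}2W-(n-2k)(H_{n-k}-H_k)+1\Big].\tag{17}$$

All $Z_n$ and $D_j$, and an optimal partition, are therefore found in $O(M^2)$ operations. □

When (12) fails, or when $\Gamma=[0,1]$, the recursion (16) still computes $F^{\rm cl}$. By Theorem 7(a), its error is then bounded independently of $M$.

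### 6.2 Sharpness and application to image recovery

For large $AW$, condition (12) asks for $A\sigma$ to exceed about $\sqrt2\,\log(AW)$. Only the constant can be improved.

**Proposition 10.** If $AW>3$ and $3A\sigma<\log\frac{AW-1}2$, there are Gaussian data for which no global minimizer satisfies (13).

*Proof.* Rescale so that $A=1$. Under the free law, the range of $\xi$ has mean $\sum_{k=1}^{n-1}1/(k(n-k))\le1$; see Appendix B. Therefore $(W-1)\zeta_n\le Z_n\le W\zeta_n$. In particular, each coordinate of a clique has density at most $\zeta_n/Z_n\le1/(W-1)$.

Take $n$ observations at $0$ and $n$ at $3\sigma$. A single block costs $\frac94n+\log Z_{2n}$. By (5), the two natural blocks cost $\log Z_{2n}+2n\log2+O(\log n)$, which is smaller for large $n$. A minimizer satisfying (13) would thus have at least two blocks, with features in $[0,3\sigma]$. One edge between two blocks costs at most $3\sigma$ and lowers $\log Z$ by at least $\log\frac{W-1}2$, a contradiction. □

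The image recovery experiments of [10] use $A=50$, $\sigma=5$ and $W=255$, with observations trimmed to $[0,W]$. There $A^2\sigma^2=62{,}500$, whereas $2\Lambda(1+\Lambda)<200$. Thus (16) solves the underlying binary-edge problem exactly, for every image of every size.

## 7 Forbidden Edges

The models of [10] also allow edges to be excluded, through zero edge probabilities or zero upper bounds. This destroys tractability, even with all model constants fixed.

**Theorem 11.** There are constants $A,w,w'$ for which the following holds for both choices of $\Gamma$. Let $\Omega=[0,1]$, $h(x)=A|x|$ and $g_i(x)=w_i(x-y_i)^2$, with $y_i\in\{0,1\}$ and $w_i\in\{w,w'\}$. Require $\gamma$ to vanish outside a given graph of maximum degree five. Then it is NP-hard to find a feasible point within $M$ of the optimal value.

*Proof.* For some $\varepsilon_0>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within a factor $1+\varepsilon_0$ [1]. Fix a small $\tau>0$ and a large $A\ge\tau^{-2}$, and put $a\triangleq\log A$. Given a cubic graph with minimum cover size $v^*$, create the following nodes:

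- for each vertex $u$, a node $u$ with datum $0$ and weight $w=a/2$;
- for each vertex $u$, nodes $u^0,u^1$ with data $0,1$ and weight $w'=a/\tau^2$;
- for each edge $e$, a node $e$ with datum $1$ and weight $w'$.

Allow the edges $uu^0$, $uu^1$ and $ue$ for $u\in e$, together with a path through all $u^0$ and a path through all $u^1$. The maximum degree is five. Every cover contains at least half the vertices, so $M\le9v^*$.

**Upper bound.** Let $\theta_u$ indicate a minimum cover, and set every other feature equal to its datum. Both levels are connected in the allowed graph. Taking a spanning tree of each gives $Z\le(2/A)^{M-2}$. The optimal value is therefore at most

$$\tfrac a2v^*-aM+2a+M.\tag{18}$$

**Lower bound.** For any feasible $(\theta,\gamma)$, let $S=\{u:\theta_u\ge1-2\tau\}$. Each $u\in S$ has data cost at least $\frac a2(1-4\tau)$. Let $q$ be the number of edges not covered by $S$. For such an edge $e$, either $\theta_e\le1-\tau$ and its data cost is at least $a$, or $\theta_e>1-\tau$. In the second case call $e$ *free*. Its feature then differs by more than $\tau$ from those of both allowed neighbors.

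Apply (4) with independent coordinates, uniform on $[0,\tau]$ at free nodes and on $[0,1/A]$ elsewhere. Allowed edges at free nodes contribute nonnegative terms. Each of the at most $3M$ other edges contributes at least $-1$. The entropy is $-aM$, plus $\log(A\tau)\ge a/2$ for each free node. Hence

$$F(\theta,\gamma)\ge\tfrac a2(1-4\tau)(|S|+q)-aM-3M.\tag{19}$$

Adding one endpoint of each uncovered edge to $S$ gives a cover of size at most $|S|+q$. If $(\theta,\gamma)$ is within $M$ of optimal, then (18) and (19) imply

$$(1-4\tau)(|S|+q)\le(1+90/a)\,v^*+4.$$

Graphs of bounded size can be solved directly. For the others, small $\tau$ and large $A$ make the approximation ratio less than $1+\varepsilon_0$. □

## A Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 3

(a) If all $z_i$ lie in $\Omega$, so does their mean. This gives $Z_n\le|\Omega|\zeta_n$. By (2), integration over one additional coordinate contributes a factor of at most $\int e^{-nh}=Cn^{-\alpha}$. This proves the second inequality, and iterating it gives the upper bound on $\log\zeta_n$. For the lower bound, fix $z_1=0$ and restrict the other coordinates to $\{h\le1/n\}$. The energy there is at most $2n$, and the volume is $(cn^{-\alpha})^{n-1}$.

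(b) The energy $E=\sum_{i<j}h(\xi_i-\xi_j)$ is $\nu$-homogeneous on a space of dimension $m(n-1)$. Under the free law it is therefore Gamma distributed with shape $\alpha(n-1)$. By exchangeability and (2),

$$\mathbb E\,h(\xi_i)\le\mathbb E\,h(\xi_1-\xi_2)=2\alpha/n.$$

Thus $\mathbb E\|\xi_i\|\le Cn^{-1/2}$. Borell's inequality [2] states that $\mathbb EN^4\le C(\mathbb EN)^4$ for any seminorm $N$ of a log-concave random vector. Hence $\mathbb E\|\xi_i\|^4\le C/n^2$. Markov's inequality and a union bound give (b).

(c) Let $P=1-O(1/n)$ be the probability of the conditioning event. Since $\mathbb EE^2\le Cn^2$, its complement contributes $O(\sqrt n)$ to $\mathbb EE$, by the Cauchy–Schwarz inequality. So $nr_n\to2\alpha$. The conditioned law is exchangeable, and (2) gives $\mathbb E\,h(\xi_i)\le r_n$. Its entropy equals $\log\zeta_n+\log P+\binom n2r_n$. □

### A.2 Proof of Lemma 4

(a) By a change of variables, $t^{\alpha M}Z(t\gamma)$ is the integral of a fixed positive function over $t^{1/\nu}\Omega^M$. It is nondecreasing in $t$, because $\Omega$ is convex and contains the origin. Differentiate its logarithm at $t=1$.

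(b) Given the other coordinates, the density of $z_i$ is at most $CM^\alpha$. Indeed, for $\nu=1$ its logarithm is $M$-Lipschitz. For $\nu=2$ it is proportional to $e^{-d\,h(x-x_0)}$, with $d\le M$ and $x_0\in\Omega$. In both cases, (3) shows that it is at least $1/e$ times its maximum on a set of volume $cM^{-\alpha}$.

Consequently $\mathbb P(h(z_i-z_j)\le c_1/M)\le\frac12$ for some constant $c_1\in(0,1]$. Suppose $s\triangleq1-\gamma_{ij}>0$. Raising $\gamma_{ij}$ to one changes $F$ by at most

$$s\,h_{ij}+\log\Big(\tfrac12+\tfrac12e^{-sc_1/M}\Big)\le s\Big(h_{ij}-\frac{c_1}{4M}\Big).$$

Take $c_0=c_1/4$. □

### A.3 Proof of Lemma 2

On $V_k$ write $z_i=U_k+\xi_i$, with independent free laws for the blocks. Then

$$\frac{Z(\gamma)}{\prod_k\zeta_{n_k}}=\int_{\Omega^J}\mathbb E\Big[\mathbf 1\{z\in\Omega^M\}\exp\Big\{-\sum_{k<l}\ \sum_{i\in V_k,\,j\in V_l}\gamma_{ij}h(z_i-z_j)\Big\}\Big]dU.$$

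Let $t=M^{-1/5}$. By Lemma 3(b), $\max_i\|\xi_i\|\le t$ except with probability $O_K(t)$. Outside a set of volume $O_K(t)$, every $U_k$ is at distance more than $t$ from $\partial\Omega$. When both conditions hold, the indicator equals one and the exponent differs from $-\sum_{k<l}\beta_{kl}h(U_k-U_l)$ by $O_K(t)$. The integrand always lies in $[0,1]$, so the integral equals $Z(\beta)+O_K(t)$. Since $J\le K$ and $\beta_{kl}\le K$, the number $Z(\beta)$ is bounded below by a positive constant. Taking logarithms completes the proof. □

## B The Normalizer of a Scalar Clique

We use the ordering device familiar from the one-dimensional gravitational gas [13]. Let $A=1$. After sorting, $n$ points cut $[0,W]$ into gaps $s_0,\dots,s_n$, and their energy is $\sum_kk(n-k)s_k$. Under the free law, the interior gaps are therefore independent exponential variables with rates $k(n-k)$.

In the box, $Z_n/n!$ is the convolution of the functions $e^{-k(n-k)s}$, $0\le k\le n$, evaluated at $W$. Laplace inversion gives

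$$\frac{Z_n}{n!}=\sum\operatorname{Res}\ \frac{e^{W\omega}}{\prod_{j=0}^n\big(\omega+j(n-j)\big)}.$$

Note that $j(n-j)-k(n-k)=(j-k)(n-k-j)$. For $k<n/2$, the pole at $-k(n-k)$ is double, with residue

$$\frac{e^{-Wk(n-k)}}{k!^2\,(n-k)!^2}\Big[(n-2k)^2W-2(n-2k)(H_{n-k}-H_k)+2\Big].$$

For even $n$, the pole with $k=n/2$ is simple, with residue $e^{-Wk^2}/k!^4$. Splitting each double-pole residue equally between the indices $k$ and $n-k$ gives (17). □
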